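# Deriving the Parameter Sharing Estimators by a Single Rescaling

Claude

*Autonomous unpublished manuscript*

**Abstract**

When several distributions of a graphical model have parameters in common, their data can be pooled. Niculescu, Mitchell and Rao found the Maximum Likelihood Estimators for such models, both in their General Parameter Sharing Framework and in its extension to Parameter Sharing Trees. Their derivation uses one Lagrange multiplier per distribution, a separate argument for zero counts and, for trees, an induction. We replace all three by one step: multiply a parameter by $1+\varepsilon$, renormalize a suitable set of parameters containing it, and differentiate at $\varepsilon=0$. The resulting equation is already the formula for that parameter. The proof is self-contained and covers arbitrary nonnegative real counts. The same step also yields their estimators for Probability Mass Sharing and Probability Ratio Sharing.

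## 1 Introduction

An expert may know that two probabilities are equal without knowing the value of either. Such knowledge is useful when data are scarce, but it couples estimation problems that would otherwise be separate, because a shared parameter takes part in the sum-to-one constraints of several conditional probability distributions (CPDs).

The main result of Niculescu, Mitchell and Rao [7] is that the Maximum Likelihood Estimators (MLEs) still have a closed form. It appears as their Theorem 3.1 and, in its most general form, as their Theorem 4.1. This paper gives a simpler proof of both. It rests on one observation: *if, at an MLE, a part makes up the same fraction of a whole in every CPD, then it makes up that fraction of the counts.*

Section 3 proves this observation and deduces the estimators for General Parameter Sharing. Section 4 obtains the hierarchical theorem from one application of it. Section 5, which is not needed for the main result, derives the other two estimators of [7]. Section 6 gives an example and Section 7 concludes. The theorems keep the numbers they have in [7].

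## 2 Related Work

All four theorems below are due to [7], where the proofs are given as sketches. For positive counts, the authors place the maximum in the interior and write down the Lagrange equations. For Theorem 3.1 they state the solution of this system. For Theorem 4.1 they eliminate the multipliers by an induction from the leaves, using a strengthened hypothesis. Zero counts are treated separately. Their later article [8] also approaches the subject through constrained optimization; our detailed comparison is with [7].

The one-level problem also occurs in bandwidth sharing. After pooling the shared parameters, and the local parameters of each CPD, it becomes proportional fairness [4] on a linear network, whose solution is well known [6]. There one can eliminate the local variables and solve for the remaining one; see [1, Section 6].

The shortest other route we know to the hierarchical theorem is a change of variables. One expresses each parameter as a fraction of the mass left by its ancestors, as in stick breaking [2]. The likelihood then factors into multinomial likelihoods, as it does for staged trees [3, Proposition 11]. A similar recursion normalizes the prior in [7, Section 4.3]. On this route one must show that the new coordinates cover the feasible set, collect exponents along the paths of the tree, solve the multinomial problem and transform back. Our proof varies one such fraction without constructing the coordinate system, so it needs none of these steps.

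The ingredients of our proof are standard. The rescaling is the *proportional covariation* of sensitivity analysis [5, Definition 16], applied here to a set of parameters that spans several CPDs. The vanishing derivative is the usual first-order condition, which also underlies Kelly's fairness criterion [4]. Our contribution is the choice of a variation for which this condition is the desired formula. We have not seen the theorems of [7] proved in this way.

## 3 General Parameter Sharing

Let $I$ be the finite set of distinct parameters of the model, so that a shared parameter is listed once. Let $C$ be the set of CPDs. As in [7], no parameter is repeated within a CPD. We therefore regard each $c\in C$ as a subset of $I$, and these subsets cover $I$. For a vector $x$ indexed by $I$, write $x(A)=\sum_{i\in A}x_i$. A vector $\theta\ge 0$ is *feasible* if $\theta(c)=1$ for all $c\in C$.

**Likelihood Assumption.** There are real counts $N_i\ge0$ such that the likelihood is
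$$\mathcal L(\theta)=\prod_{i\in I}\theta_i^{N_i}\qquad(0^0=1),$$
and $\mathcal L$ is positive at some feasible point.

The product form is the log-likelihood assumption of [7]. The last clause only excludes data that are impossible under every parameter value, in which case the log-likelihood is identically $-\infty$. Since $\mathcal L$ is continuous and the feasible set is compact, an MLE $\hat\theta$ exists, and $\mathcal L(\hat\theta)>0$.

**Sharing Assumption.** The CPDs are partitioned into groups $C_1,\dots,C_m$. Each $c\in C_k$ is a disjoint union $G_k\cup L_c$. The *shared* parameters $G_k$ occur in exactly the CPDs of $C_k$, and the *local* parameters $L_c$ occur only in $c$.

Put $L_k=\bigcup_{c\in C_k}L_c$, and let $I_k=G_k\cup L_k$ be the set of all parameters of the group.

### 3.1 Learning from Complete Data with Known Structure

Throughout the paper, a formula is asserted whenever its denominators are nonzero. Otherwise it contains $0/0$ and imposes no condition.

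**THEOREM 3.1.** *Under the two assumptions above, the MLEs are exactly the feasible vectors $\hat\theta$ that satisfy*
$$\hat\theta_g=\frac{N_g}{N(I_k)}\quad(g\in G_k),\qquad\quad \hat\theta_l=\frac{N(L_k)}{N(I_k)}\cdot\frac{N_l}{N(L_c)}\quad(l\in L_c,\ c\in C_k).$$
*In particular, if no denominator vanishes, these formulas give the unique MLE.*

Each fraction compares the count of a part with the count of a whole. The following lemma, which does not use the Sharing Assumption, explains why.

**LEMMA 3.1.** *Let $\hat\theta$ be an MLE, let $A\subseteq B\subseteq I$, and let $t$ be a number such that*
$$\hat\theta(A\cap c)=t\,\hat\theta(B\cap c)\quad\text{for every }c\in C.$$
*Then $N(A)=t\,N(B)$.*

*Proof of Lemma 3.1:* For $\varepsilon$ near $0$, multiply the parameters in $A$ by $1+\varepsilon$, and then divide all parameters in $B$ by $1+t\varepsilon$. The mass of $B\cap c$ becomes
$$\frac{\hat\theta(B\cap c)+\varepsilon\,\hat\theta(A\cap c)}{1+t\varepsilon}=\hat\theta(B\cap c),$$
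so the new vector is feasible. The likelihood, which was positive and maximal, has been multiplied by
$$(1+\varepsilon)^{N(A)}(1+t\varepsilon)^{-N(B)}.$$
This factor therefore has a local maximum at $\varepsilon=0$, and its derivative there, $N(A)-tN(B)$, is zero. $\square$

*Proof of Theorem 3.1:* Let $\hat\theta$ be an MLE and let $N(I_k)>0$. Every CPD that meets $I_k$ lies inside $I_k$ and contains each $g\in G_k$. So the lemma applies with $A=\{g\}$, $B=I_k$ and $t=\hat\theta_g$, and gives the first formula. It follows that
$$\hat\theta(L_c)=1-\hat\theta(G_k)=N(L_k)/N(I_k).$$
For $l\in L_c$, write $\hat\theta_l=t\,\hat\theta(L_c)$, which is possible because $0\le\hat\theta_l\le\hat\theta(L_c)$. Only $c$ meets $L_c$, so the lemma applies with $A=\{l\}$ and $B=L_c$. It gives $N_l=tN(L_c)$, and hence the second formula.

Conversely, the formulas fix every parameter that has a positive count, and $\mathcal L$ depends on no other parameter. So every feasible solution has the same likelihood as $\hat\theta$. $\square$

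The rescaling leaves zero parameters at zero, which is why maxima on the boundary need no separate argument. Since the counts may be real, the theorem also covers the expected counts of the EM algorithm and the probabilistic counts used in [7, Theorem 3.2].

## 4 Hierarchical Parameter Sharing

We keep the Likelihood Assumption and now allow sharing at several nested levels.

### 4.1 Parameter Sharing Trees

A *Parameter Sharing Tree* [7] is a finite rooted tree in which each node $v$ carries a nonempty set $Scope(v)\subseteq C$ and a set $Shared(v)\subseteq I$, subject to three conditions:

- The scope of the root is $C$.
- The scope of each internal node is partitioned by the scopes of its children.
- Each parameter lies in $Shared(v)$ for exactly one node $v$, and it occurs in exactly the CPDs of $Scope(v)$.

In [7] the sets $Shared(v)$ are nonempty. The positivity clause of the Likelihood Assumption then holds for all counts: give each parameter at an internal node the value $1/|I|$, and divide the remaining mass evenly at each leaf. We also allow empty sets, so that Section 3 is literally a special case.

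Let $U_v$ be the set of parameters at the proper ancestors of $v$, and let $B_v$ be the set of parameters at $v$ and its descendants.

### 4.2 Learning from Complete Data with Known Structure

**THEOREM 4.1.** *For a Parameter Sharing Tree, the MLEs are exactly the feasible vectors $\hat\theta$ that satisfy*
$$\hat\theta_i=\bigl(1-\hat\theta(U_v)\bigr)\cdot\frac{N_i}{N(B_v)}\qquad\text{for all nodes }v\text{ and all }i\in Shared(v).$$
*In particular, if no denominator vanishes, evaluating these formulas from the root down gives the unique MLE.*

The first factor is the mass that the ancestors leave to the subtree of $v$. All that the proof needs is that this mass is the same in every CPD of $Scope(v)$.

*Proof of Theorem 4.1:* Let $\hat\theta$ be an MLE, fix $i\in Shared(v)$, and put $r=1-\hat\theta(U_v)$. A CPD outside $Scope(v)$ does not meet $B_v$. A CPD $c\in Scope(v)$ contains $i$ and satisfies $U_v\subseteq c\subseteq U_v\cup B_v$, because nodes incomparable with $v$ have scopes disjoint from $Scope(v)$. Hence $\hat\theta(B_v\cap c)=r$. As $0\le\hat\theta_i\le r$, we can write $\hat\theta_i=tr$. Lemma 3.1 with $A=\{i\}$ and $B=B_v$ gives $N_i=tN(B_v)$, which is the formula.

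Conversely, if $N_i>0$, then the denominators at $v$ and at all its ancestors are positive, so the formulas fix parameter $i$. Every feasible solution therefore has the same likelihood as $\hat\theta$. $\square$

## 5 Sharing Properties of Groups of Parameters

We turn to the two other kinds of knowledge considered in [7]. Each parameter now belongs to a single CPD, and the CPDs of a group $C_k$ are tied by additional constraints, which become part of feasibility. We again write $I_k$ for the parameters of the group.

The additional constraints are closed conditions, so an MLE exists. The proof of Lemma 3.1 remains valid whenever its rescaling preserves them, and we check this at each use. In both theorems the formulas fix every parameter of positive count. The converse thus follows as in Theorem 3.1, and we need only show that an MLE $\hat\theta$ satisfies the formulas.

### 5.1 Probability Mass Sharing

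**Mass Sharing Assumption.** The set $I_k$ is partitioned into *types*. For each type $T$, the mass $\theta(T\cap c)$ is the same for all $c\in C_k$.

**THEOREM 5.1.** *The MLEs are exactly the feasible vectors that satisfy*
$$\hat\theta_i=\frac{N_i}{N(T\cap c)}\cdot\frac{N(T)}{N(I_k)}\qquad(i\in T\cap c,\ c\in C_k).$$

*Proof of Theorem 5.1:* Take $A=T$ and $B=I_k$, with $t$ the common mass of $T$. The rescaling multiplies all parameters of any one type by the same factor, so it preserves the constraints. Hence $\hat\theta(T\cap c)=N(T)/N(I_k)$.

Next write $\hat\theta_i=t'\,\hat\theta(T\cap c)$, and take $A=\{i\}$ and $B=T\cap c$. This rescaling leaves the mass of every type in every CPD unchanged. Hence $N_i=t'N(T\cap c)$. $\square$

### 5.2 Probability Ratio Sharing

**Ratio Sharing Assumption.** Certain disjoint subsets of $I_k$ are designated as *types*. Each type $T$ is arranged as a matrix with one column $T\cap c$ for each $c\in C_k$, and the matrix of its values has rank at most one.

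This is the constant ratio condition of [7] with denominators cleared, so that it also makes sense when some parameters are zero.

**THEOREM 5.2.** *The MLEs are exactly the feasible vectors that satisfy the following for each CPD $c$ and each $i\in c$:*

*a) if $i$ lies in row $R$ of type $T$, then* $\displaystyle\hat\theta_i=\frac{N(R)}{N(T)}\cdot\frac{N(T\cap c)}{N(c)}$;

*b) if $i$ has no type, then* $\displaystyle\hat\theta_i=\frac{N_i}{N(c)}$.

*Proof of Theorem 5.2:* Scaling rows or columns preserves the rank condition. Take $B=c$, let $A$ be a column $T\cap c$ or a single untyped parameter of $c$, and put $t=\hat\theta(A)$. The rescaling acts on each type by scaling one column. Hence $\hat\theta(A)=N(A)/N(c)$, which gives b) and the second factor of a).

The columns of $T$ are nonnegative and proportional, so there is a number $t'$ with $\hat\theta(R\cap c)=t'\,\hat\theta(T\cap c)$ for all $c$. Take $A=R$ and $B=T$. This rescaling scales whole rows, so $N(R)=t'N(T)$. Since $R\cap c=\{i\}$, part a) follows. $\square$

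## 6 Example

Consider the three CPDs $\{a,b,x\}$, $\{a,b,y,z\}$ and $\{a,u,w\}$. Parameter $a$ sits at the root of the tree, $b$ at a node whose scope is the first two CPDs, and the remaining parameters at the leaves.

| Parameter | $a$ | $b$ | $x$ | $y$ | $z$ | $u$ | $w$ |
|---|---|---|---|---|---|---|---|
| Count | 4 | 3 | 2 | 1 | 3 | 3 | 0 |
| MLE | 1/4 | 1/4 | 1/2 | 1/8 | 3/8 | 3/4 | 0 |

Lemma 3.1 with $A=\{a\}$ and $B=I$ gives $\hat\theta_a=4/16$. The set $B=\{b,x,y,z\}$ then has mass $3/4$ in both CPDs that meet it, and $b$ accounts for 3 of its 9 observations. So $\hat\theta_b=\frac34\cdot\frac39$. Neither step requires an estimate lower in the tree, and neither is affected by the fact that the maximum lies on the boundary $\theta_w=0$.

## 7 Summary and Future Work

We derived the four estimators of [7] from one lemma. The only facts used from analysis are that a continuous function attains its maximum on a compact set, and that a differentiable function of one variable has derivative zero at an interior maximum. The argument needs no multipliers, no system of equations and no change of coordinates. It obtains the formula at each node of a tree without using the formula at any other node, and it identifies all maximizers when zero counts make the MLE nonunique.

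Lemma 3.1 holds for arbitrary patterns of sharing across CPDs. For instance, a parameter $i$ that occurs in every CPD has the estimate $N_i/N(I)$ even if the scopes of the other parameters do not form a tree. It would be interesting to characterize the patterns, and the combinations with mass and ratio constraints, for which the lemma determines every estimate.
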